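# Piecewise autoregression for integer-valued time series without stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the penalized Poisson quasi-likelihood estimator of Diop and Kengne for count time series with a piecewise constant parameter. Their consistency theorem requires stationary and contracting regimes, and we remove this requirement. Consider an INGARCH model with simple characteristic roots whose regimes are subcritical, critical or explosive, in any order. The unmodified estimator recovers the number of breaks, their locations and the autoregressive coefficients, provided that each break changes one of these coefficients or occurs where the mean of the process stays bounded. The conditional distribution may be unknown. In the Poisson case a penalty of order $\log n$ is enough, and no estimator can dispense with the condition on the breaks. Rates are given for a diverging number of shrinking breaks, and nonlinear models are also treated.

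*Keywords:* Multiple change-points, integer-valued time series, explosive autoregression, branching process, penalized quasi-likelihood.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be integrable counts adapted to a filtration $(\mathcal F_t)$, and put
$$\mu_t=\mathbb E(Y_t\mid\mathcal F_{t-1}).\tag{1.1}$$
A piecewise autoregression describes $\mu_t$ by $\lambda_t(\theta_t^*)$, where $\lambda_t(\theta)$ is a known function of the past observations and of a parameter. The parameter $\theta^*_t$ takes the successive values $\theta_1^*,\dots,\theta^*_{K^*}$ and changes just after the dates $t_1^*<\dots<t^*_{K^*-1}$. All of these quantities are unknown.

Diop and Kengne (2021) estimate them by penalizing the Poisson quasi-likelihood of Ahmad and Francq (2016). With $t_j^*=[n\tau_j^*]$, their Theorem 3.1 asserts that
$$(\widehat K_n,\widehat{\underline\tau}_n,\widehat{\underline\theta}_n)\xrightarrow{\ \mathcal P\ }(K^*,\underline\tau^*,\underline\theta^*).\tag{1.2}$$
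Each regime must be a piece of a stationary ergodic process, and the Lipschitz coefficients of the regression function must sum to less than one. For $\mu_t=\omega+aY_{t-1}$, this means $a<1$ in every regime. Yet when $Y_t$ counts infections, $a$ is the reproduction number, and the breaks of most interest take it across one. Allowing such breaks raises three issues.

(i) **Regimes that are not stationary.** The general segmentation theorems of Bardet *et al.* (2012) and Davis and Yau (2013) rest on stationary solutions. Kengne and Ngongo (2020) allow a nonstationary past, followed by a stable Poisson autoregression. Critical and explosive counts have been studied without breaks; see Wei and Winnicki (1990) and Lu (2026). Breaks between stable and explosive phases have been dated in real-valued first-order autoregressions with prescribed patterns of regimes; see Harvey *et al.* (2017) and Pang *et al.* (2021). We know of no version of (1.2) for counts with critical or explosive regimes.

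(ii) **The size of the penalty.** The penalty has to exceed the gain produced by a spurious break. Martingale bounds for this gain, going back to Lai and Wei (1982), involve the logarithm of the information. In an explosive regime this logarithm is of order $n$, which is also the size of the signal at a break between stable regimes. Chen *et al.* (2026) show that the order $n$ is attained by some predictable regressors in dimension two. The nonstationary oracle inequalities of Aubert *et al.* (2024) need a penalty that grows with the Lipschitz constant of the model, which is exponentially large here.

We prove that the gain is nevertheless $O(\log n)$ for Poisson-type tails. The main tool is a discretization of the parameter set that records the values of the characteristic polynomial at the true roots with a given *relative* precision. It needs simple roots, and we show that a double root can produce a gain of order $n$.

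(iii) **Which breaks can be found.** Without stationarity, distinct parameters need not be distinguishable. For INGARCH models we prove that a change in the autoregressive coefficients is found in every kind of regime. A change in the intercept alone is found if the mean of the process stays bounded around it. Otherwise, in the Poisson model, no method can locate it consistently.

Section 2 introduces the model and the assumptions. Section 3 defines the estimator and states the results. Section 4 contains examples, one of which shows that (1.2) needs a lower bound on the penalty that is missing from its original statement. The proofs are in Section 5.

## 2 Notations and Poisson QMLE

Fix orders $p,q\ge0$, with $q=0$ if $p=0$, and let $m=\max(p,q)$. The parameter $\theta=(\omega,\psi)$ ranges over a compact set $\Theta\subset\mathbb R^d$. The vector $\psi=(a_1,\dots,a_p,b_1,\dots,b_q)$ has nonnegative entries, and $\sum b_i<1$. For $t\ge1$, set
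$$\lambda_t(\theta)=g_t(\theta)+\sum_{i=1}^pa_iY_{t-i}+\sum_{i=1}^qb_i\lambda_{t-i}(\theta),\qquad g_t(\theta)=g(Y_{t-1},\dots,Y_1,0,\dots;\theta).\tag{2.1}$$
The function $g$ is known, continuous in $\theta$ and bounded below by $\underline c>0$. For $t\le0$, put $Y_t=0$ and $\lambda_t(\theta)=g_1(\theta)/(1-\sum b_i)$.

The sum $\sum a_i+\sum b_i$ may equal or exceed one. The case $p=0$ gives the general regression functions of Diop and Kengne. The case $g=\omega$ gives the INGARCH$(p,q)$ model.

### 2.1 Notations

The number $K^*$, the dates, the parameters and the law of the sample may depend on $n$. The constants and sets in the assumptions do not.

- For integers $s,u$, $[s,u]$ is the set of integers from $s$ to $u$. With $t_0^*=0$ and $t^*_{K^*}=n$, the $j$th regime is $T_j^*=[t^*_{j-1}+1,t_j^*]$, of length $n_j^*$.
- $\varepsilon_t=Y_t-\mu_t$ and $\xi_t=\varepsilon_t/\sqrt{\mu_t}$. The backshift operator is $\mathsf S$, so that $\mathsf SY_t=Y_{t-1}$.
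- $A_\theta(z)=\sum a_iz^i$, $B_\theta(z)=1-\sum b_iz^i$ and $\Phi_\theta=B_\theta-A_\theta$.
- If $p\ge1$, the growth rate $\rho_j$ is the inverse of the positive root of $\Phi_{\theta_j^*}$. Regime $j$ is subcritical, critical or explosive according as $\rho_j<1$, $\rho_j=1$ or $\rho_j>1$.
- "W.h.p." means "with probability tending to one".

For an interval $T$, define
$$H(T,\theta)=\sum_{t\in T}\big(\sqrt{\lambda_t(\theta)}-\sqrt{\mu_t}\big)^2,\qquad \mathcal E(T)=\min_{\theta\in\Theta}H(T,\theta).$$
Thus $\mathcal E(T)$ measures how badly a single parameter describes $T$. It plays the role of the energy of a break in Verzelen *et al.* (2023).

### 2.2 Poisson QMLE

The Poisson quasi-maximum likelihood estimator on $T$ maximizes
$$\widehat L_n(T,\theta)=\sum_{t\in T}\big(Y_t\log\lambda_t(\theta)-\lambda_t(\theta)\big).$$
We use the following assumptions.

**(H1)** $\mu_t\ge\underline c$. For some $d_0$, w.h.p. all the functions $g_1,\dots,g_n$ are bounded by $n^{d_0}$ and $n^{d_0}$-Lipschitz on $\Theta$.

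**(H2)** If $p\ge1$, the $\theta_j^*$ lie in a compact set $\Theta_0\subset\Theta$ on which all $a_i,b_i$ are positive and the roots of $\Phi_\theta$ are simple.

**(H3)** One of the following holds.

- (a) For some $\nu>0$ and all real $u$, $\log\mathbb E(e^{uY_t}\mid\mathcal F_{t-1})\le\mu_t(e^{\nu u}-1)/\nu$. We then put $r_n=\log n$.
- (b) For some $r>2$, $\sup_{n,t}\mathbb E|\xi_t|^r<\infty$. We then put $r_n=n^{2/r}(\log n)^2$.

The roots are automatically simple when $m\le2$, and for any $m$ they are simple for almost every $\psi$. Condition (a) holds with $\nu=1$ for Poisson and binomial laws. Condition (b) concerns the standardized residuals only, so the moments of $Y_t$ may grow exponentially.

The error caused by an unobserved past is measured by
$$\beta_n=\sum_{t=1}^n(1+Y_t/\underline c)\,|\lambda_t(\theta_t^*)-\mu_t|.$$

## 3 Estimation procedure and main results

### 3.1 Penalized Poisson quasi-likelihood estimator

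The estimator is that of Diop and Kengne. It is any minimizer of
$$-2\sum_{k=1}^K\widehat L_n(T_k,\theta_k)+\kappa_nK\tag{3.1}$$
over $K\le K_{\max}$, the partitions of $[1,n]$ into intervals $T_1,\dots,T_K$, and $\theta_1,\dots,\theta_K\in\Theta$. We denote its components by $\widehat K_n$, $\widehat T_k$ and $\widehat\theta_k=(\widehat\omega_k,\widehat\psi_k)$. We also put $\widehat t_k=\max\widehat T_k$, $\widehat\tau_k=\widehat t_k/n$ and $\widehat H=\sum_kH(\widehat T_k,\widehat\theta_k)$. Underlined symbols are the corresponding vectors.

Throughout, $K_{\max}\ge K^*$. The choice $K_{\max}=n$ is allowed, and no minimal segment length is imposed.

### 3.2 Asymptotic behavior

The first theorem involves no stationarity, contraction or identifiability condition.

**Theorem 3.1.** *Assume (H1)–(H3). There is a constant $C_0\ge1$ such that, if*
$$C_0K^*r_n\le\kappa_n\le n\qquad\text{and}\qquad\beta_n=o_P(\kappa_n),\tag{3.2}$$
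*then the following statements hold w.h.p.*

1. *$\widehat K_n\le K^*$ and*
$$\widehat H\le\kappa_n(K^*-\widehat K_n)+\tfrac14C_0K^*r_n+2\beta_n.\tag{3.3}$$
2. *Whenever $W_1,\dots,W_{K^*-1}$ are disjoint intervals, in increasing order, with $\mathcal E(W_j)\ge2\kappa_n$, we have $\widehat K_n=K^*$ and $\widehat t_j\in W_j$ for all $j$.*

It remains to bound the energies from below. We begin with breaks of fixed size.

**Assumption B.** $K^*$ and the $\theta^*_j$ do not depend on $n$, and $\theta_j^*\ne\theta^*_{j+1}$. Moreover $t_j^*=[n\tau_j^*]$ for fixed $0=\tau_0^*<\dots<\tau^*_{K^*}=1$.

For stationary regimes, the ergodic theorem gives the required bound.

**Corollary 3.2.** *Assume B and $p=0$. Suppose that, with $\sum\alpha_k<\infty$,*
$$|g(y;\theta)-g(y';\theta)|\le\sum_k\alpha_k|y_k-y_k'|,\qquad|g(y;\theta)-g(y;\theta')|\le C\big(1+\sup_ky_k\big)\|\theta-\theta'\|.$$
*Let $(Y_{t,j})_{t\in\mathbb Z}$ be stationary and ergodic with a finite moment of order $r>2$, and put $\lambda_{t,j}(\theta)=g(Y_{t-1,j},Y_{t-2,j},\dots;\theta)$. Suppose that $Y_t=Y_{t,j}$ and $\mu_t=\lambda_{t,j}(\theta_j^*)$ on $T_j^*$, and that $\lambda_{0,j}(\theta)=\lambda_{0,j}(\theta_j^*)$ a.s. only for $\theta=\theta_j^*$. Then (1.2) holds provided that*
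$$\kappa_n=o(n)\qquad\text{and}\qquad r_n+\sum_{\ell\le n}\sum_{k\ge\ell}\alpha_k=o(\kappa_n).$$

This is the setting of Diop and Kengne. For nondecreasing $\kappa_n$, the condition on the double sum follows from their condition (3.4) by Kronecker's lemma. We have added Lipschitz continuity in $\theta$, which follows from their assumption $\mathbf A_1(\Theta)$ when $\Theta$ is convex. We have also narrowed the range of $\kappa_n$, and Proposition 4.1 shows that some narrowing is necessary.

We now turn to linear models with arbitrary growth rates.

**Assumption L.** $p\ge1$, $g=\omega\in\mathbb R$, and $\mu_t=\lambda_t(\theta_j^*)$ on $T_j^*$. The polynomials $A_\theta$ and $B_\theta$ have no common root for $\theta\in\Theta_0$. For some constants $c,C>0$,
$$\mathbb E(|\xi_t|\mid\mathcal F_{t-1})\ge c,\qquad\mathbb E(\xi_t^2\mid\mathcal F_{t-1})\le C.$$

Under L, (H1) holds and $\beta_n=0$. Call a nonempty open interval $I\subset(0,1)$ *calm* if $\sup_n\max_{t/n\in I}\mathbb EY_t<\infty$. Under B, call the $j$th break *visible* if $\psi_j^*\neq\psi^*_{j+1}$ or if $\tau_j^*$ lies in a calm interval. The next theorem is our main result.

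**Theorem 3.3.** *Assume (H2), (H3), L and B, and let $C_0K^*r_n\le\kappa_n=o(n)$. If every break is visible, then, whatever the growth rates $\rho_1,\dots,\rho_{K^*}$,*
$$(\widehat K_n,\widehat{\underline\tau}_n,\widehat{\underline\psi}_n)\xrightarrow{\ \mathcal P\ }(K^*,\underline\tau^*,\underline\psi^*).$$
*Moreover, $\widehat\omega_j\to\omega_j^*$ in probability whenever $(\tau^*_{j-1},\tau_j^*)$ contains a calm interval.*

Visibility cannot be dispensed with, whichever estimator is used.

**Theorem 3.4.** *Assume (H2), L and B, and let the conditional law of $Y_t$ be Poisson. Suppose that the $j$th break is not visible. Then every neighborhood of $\tau_j^*$ contains points $\tau'<\tau''$ such that no estimator of the $j$th break fraction is consistent both when it equals $\tau'$ and when it equals $\tau''$. This holds even if all other parameters are known.*

The last theorem gives rates. Its first part allows $K^*\to\infty$, shrinking breaks, and growth rates that tend to one at any speed.

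**Theorem 3.5.** *Assume (H2), (H3), L and (3.2).*

1. *Let $\Delta=\min_j\|\psi^*_{j+1}-\psi^*_j\|$. There is a constant $C$ such that, if $\Delta^2\min_jn_j^*\ge C\kappa_n$, then w.h.p. $\widehat K_n=K^*$ and, for all $j$,*
$$|\widehat t_j-t_j^*|\le\frac{CK^*r_n}{\Delta^2},\qquad\|\widehat\psi_j-\psi_j^*\|^2\le\frac{CK^*r_n}{n_j^*}.$$
2. *Under the conditions of Theorem 3.3, there is a constant $C$ such that w.h.p. $|\widehat t_j-t_j^*|\le2m$ for every $j$ with $\rho_j\ne\rho_{j+1}$ and $Y_{t_j^*}\ge n^C$.*

**Remark 3.6.**

1. Suppose that all regimes are subcritical. Then $\mathbb EY_t\le C+\gamma\max_{s<t}\mathbb EY_s$, where $\gamma=\max_jA_{\theta_j^*}(1)/B_{\theta_j^*}(1)<1$. Hence $(0,1)$ is calm, and Theorem 3.3 gives all of (1.2).
2. The constant $C_0$ is not needed to choose a valid penalty. In Theorem 3.3, $\kappa_n=(\log n)^2$ works under (H3)(a), $\kappa_n=n^{1/3}$ works if $r>6$, and $\kappa_n=n/\log n$ always works.
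3. For $q\ge1$, Assumption L says that after a break the whole past is filtered with the new parameter, as in Bardet *et al.* (2012). A process that carries over the old values of the intensity is a different model. It is covered only by Theorem 3.1, and only when $\beta_n=o_P(\kappa_n)$.

## 4 Some examples

### 4.1 Models covered

The moment bounds in L and (H3)(b) hold if $\mathbb E(|\xi_t|^r\mid\mathcal F_{t-1})$ is bounded above and $\mathbb E(\xi_t^2\mid\mathcal F_{t-1})$ is bounded away from zero. This follows from Hölder's inequality. It covers Poisson INGARCH models, and negative binomial ones whose variance is proportional to the mean.

By Rosenthal's inequality, it also covers Galton–Watson processes with immigration in which each of finitely many regimes has non-degenerate offspring and immigration laws with a moment of order $r>2$. Explosive models whose variance is of order $\mu_t^2$ are not covered.

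### 4.2 Two restrictions that are needed

**Proposition 4.1.** *Let the $Y_t$ be i.i.d. Poisson with mean $2$, and take $p=0$, $g=\theta\in[1,3]$ and $K_{\max}\ge3$. If $\kappa_n\le\frac14\log n$, then $\mathbb P(\widehat K_n=1)\to0$.*

Here $\alpha_k=0$, so Theorem 3.1 of Diop and Kengne, as stated in the arXiv version, would allow any $\kappa_n\le n$ tending to infinity. That statement therefore needs a lower bound on the penalty. The proposition also shows that the order $\log n$ in (3.2) is optimal under (H3)(a).

**Proposition 4.2.** *There is a model with $p=3$, $q=0$, $K^*=2$ and $\beta_n=0$ that satisfies (H1)–(H3), except that $\Phi_{\theta_2^*}$ has a double root, and for which $\widehat H\ge cn$ w.h.p. whenever $\kappa_n=o(n)$.*

Thus (3.3) fails if the condition on the roots is deleted. The mechanism resembles the inconsistency of least squares with common explosive roots, found by Nielsen and studied by Phillips and Magdalinos (2013).

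## 5 Proofs of the main results

The letters $c$ and $C$ stand for positive constants that may change from line to line. They do not depend on $n$, $t$, $j$ or $\theta$. We write $x\asymp y$ for $cy\le x\le Cy$, and we take $n$ large.

### 5.1 Proof of Theorem 3.1

Let $\Omega_n$ be the event on which the bounds of (H1) hold, $\sum_t\xi_t^2\le n^2$, $\beta_n\le\kappa_n/8$ and, in case (b),
$$\max_t\{\xi_t^2+\mathbb E(\xi_t^2\mid\mathcal F_{t-1})\}\le n^{2/r}\log n.$$
In case (a), expanding at $u=0$ gives $\mathbb E(\xi_t^2\mid\mathcal F_{t-1})\le\nu$. Markov's inequality then shows that $\mathbb P(\Omega_n)\to1$ in both cases.

Put $x_t(\theta)=\sqrt{\lambda_t(\theta)}$ and, for $x>0$,
$$\Gamma_t(x)=Y_t\log(x^2/\mu_t)-x^2+\mu_t,\qquad G_t(x)=\Gamma_t(x)+\tfrac12(x-\sqrt{\mu_t})^2.$$

**Lemma 5.1.** *There is $C_1\ge1$ such that, w.h.p., $\sum_{t\in T}G_t(x_t(\theta))\le C_1r_n$ for all $\theta\in\Theta$ and all intervals $T$ contained in a regime.*

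Take $C_0=16C_1$, and work on the intersection of this event with $\Omega_n$. The true configuration competes in (3.1), and $\sum_t|\Gamma_t(x_t(\theta_t^*))|\le\beta_n$. Therefore
$$2\sum_k\sum_{t\in\widehat T_k}\Gamma_t(x_t(\widehat\theta_k))\ge\kappa_n(\widehat K_n-K^*)-2\beta_n.$$
At most $\widehat K_n+K^*$ of the intervals $\widehat T_k\cap T_j^*$ are nonempty. By Lemma 5.1, the left side is at most $2C_1r_n(\widehat K_n+K^*)-\widehat H$. Hence
$$0\le\widehat H\le(\kappa_n-2C_1r_n)(K^*-\widehat K_n)+4C_1K^*r_n+2\beta_n.$$
The last two terms sum to at most $\kappa_n/2$, while $\kappa_n-2C_1r_n\ge7\kappa_n/8$. This proves part 1.

For part 2, let $w$ be the number of intervals $W_j$ that lie in a single estimated segment. Each of the others contains an estimated break, so $K^*-\widehat K_n\le w$. Thus
$$2\kappa_nw\le\widehat H\le\kappa_nw+\kappa_n/2,$$
and $w=0$. Each $W_j$ then contains one of the at most $K^*-1$ estimated breaks. ∎

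The proof of Lemma 5.1 rests on the following discretization. Say that $\theta$ *fits* on $T$ if $|x_t(\theta)-\sqrt{Y_t}|\le5n$ for all $t\in T$. Note that $|\sqrt{Y_t}-\sqrt{\mu_t}|\le|\xi_t|$. Hence, on $\Omega_n$, $\theta_j^*$ fits on $T_j^*$, and $\theta$ fits on $T$ whenever $H(T,\theta)\le16n^2$.

**Lemma 5.2.** *There are sets $\mathcal N_s\subset\Theta$, depending only on $Y_1,\dots,Y_{s-1}$ and of cardinality at most $n^C$, with the following property on $\Omega_n$. If $s\le u$, $[s-2m,u]$ lies in a regime and $\theta$ fits on it, then some $\theta'\in\mathcal N_s$ satisfies*
$$\|\theta'-\theta\|\le n^{-4},\qquad\max_{s\le t\le u}|x_t(\theta')-x_t(\theta)|\le n^{-4}.$$

**Proof of Lemma 5.2.** Let $\eta=n^{-N}$, where $N\ge4$ is chosen at the end. If $p=0$, an $\eta$-net of $\Theta$ suffices by (H1). Suppose that $p\ge1$. Write $x\preceq y$ if $|x|\le n^Cy$ with $C$ independent of $N$, and put $w_t=\sqrt{1+Y_t}$.

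**(1.) Consequences of fitting.** If $\theta$ fits at $t$, then, because $\lambda_t(\theta)\ge\underline c$,
$$\lambda_t(\theta)-Y_t\preceq w_t,\qquad x_t(\theta)\preceq w_t\preceq x_t(\theta).\tag{5.1}$$
By (H2), $Y_{t-1}\le C\lambda_t(\theta_t^*)$, so $w_{t-1}\preceq w_t$ for all $t$. The recursion (2.1) can be written as
$$\Phi_\theta(\mathsf S)Y_t=g_t(\theta)+B_\theta(\mathsf S)\big(Y_t-\lambda_t(\theta)\big).$$
Therefore
$$\Phi_\theta(\mathsf S)Y_t\preceq w_t\quad\text{if $\theta$ fits on }[t-m,t].\tag{5.2}$$

Also, $\Lambda_t=\max_{v\le t}\max\{Y_v,\sup_\theta\lambda_v(\theta)\}$ satisfies $\Lambda_0\le n^C$ and $\Lambda_t\le n^C+C\Lambda_{t-1}$. This follows from (2.1) and $Y_t\le2\lambda_t(\theta^*_t)+50n^2$. In particular, $\max_tY_t\le e^{n^2}$.

**(2.) Construction.** Let $\Phi_*$ be the true polynomial of the regime containing $s$, with roots $z_1,\dots,z_m$. By (H2), these roots are bounded and are bounded away from zero and from each other. Divide the parameters that fit on $[s-q,s-1]$ into cells, so that any $\theta,\theta'$ in the same cell satisfy
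$$\|\theta'-\theta\|\le\eta,\qquad|x_t(\theta')-x_t(\theta)|\le\eta\quad(s-q\le t<s),\tag{5.3}$$
$$|\Phi_{\theta'}(z_k)-\Phi_\theta(z_k)|\le\eta\big(|\Phi_\theta(z_k)|+e^{-n^2}\big)\quad(1\le k\le m).\tag{5.4}$$

Condition (5.3) needs at most $C\eta^{-d}(n/\eta)^q$ cells. For (5.4), cover the bounded range of $\Phi_\theta(z_k)$ by the disc of radius $e^{-n^2}$ about zero and $Cn^2$ dyadic annuli. Cut each of these sets into $C\eta^{-2}$ pieces of the required diameter. The total number of cells is polynomial in $n$.

Let $\mathcal N_s$ contain one point of each nonempty cell. The cells depend only on the discrete variables $Y_1,\dots,Y_{s-1}$, so this choice is measurable.

**(3.) The explosive terms.** Let $\theta$ fit on $[s-2m,u]$, let $\theta'$ represent its cell, and let $s\le t\le u$. Let $\Pi_k$ be the polynomial of degree $m$ that equals one at $z_k$ and vanishes at $0$ and at the other roots.

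The polynomial $(\Phi_\theta-\Phi_\theta(z_k))\Pi_k$ vanishes at every root of $\Phi_*$. It therefore equals $R_k\Phi_*$, where $R_k$ has degree at most $m$ and bounded coefficients. Applying (5.2) to $\theta$ and to the true parameter gives
$$\Phi_\theta(z_k)\,\Pi_k(\mathsf S)Y_t=\Pi_k(\mathsf S)\Phi_\theta(\mathsf S)Y_t-R_k(\mathsf S)\Phi_*(\mathsf S)Y_t\preceq w_t.\tag{5.5}$$
Lagrange interpolation gives $\Phi_{\theta'}-\Phi_\theta=\sum_k(\Phi_{\theta'}(z_k)-\Phi_\theta(z_k))\Pi_k$. From (5.4), (5.5) and $\max_tY_t\le e^{n^2}$, we obtain
$$(\Phi_{\theta'}-\Phi_\theta)(\mathsf S)Y_t\preceq\eta w_t.\tag{5.6}$$

**(4.) The feedback terms.** By (2.1), $\delta_t=\lambda_t(\theta')-\lambda_t(\theta)$ satisfies
$$\delta_t-\sum_ib_i'\delta_{t-i}=g_t(\theta')-g_t(\theta)+\sum_i(b_i'-b_i)\big(\lambda_{t-i}(\theta)-Y_{t-i}\big)-(\Phi_{\theta'}-\Phi_\theta)(\mathsf S)Y_t.$$
Write $x_t=x_t(\theta)$. By (H1), (5.1) and (5.6), the right side is $\preceq\eta x_t$. The Cauchy–Schwarz inequality and (2.1) give
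$$\sum_ib_ix_{t-i}\le\Big(\sum_ib_i\lambda_{t-i}(\theta)\Big)^{1/2}\le x_t.$$

Hence, for some $\eta_1=n^C\eta$ with $C$ independent of $N$, we have
$$\sum_ib_i'x_{t-i}\le(1+\eta_1)x_t,\qquad|\delta_t|\le\sum_ib'_i|\delta_{t-i}|+\eta_1x_t\qquad(s\le t\le u).$$
By (5.3), we also have $|\delta_t|\le\eta_1x_t$ for $s-q\le t<s$. Induction yields $|\delta_t|/x_t\le(1+\eta_1)^{t-s+2}-1$, which is at most $n^{-4}$ for large $N$. Finally, $|x_t(\theta')-x_t|\le|\delta_t|/x_t$. ∎

**Proof of Lemma 5.1.** First let $(x_t)$ be a positive predictable sequence, and put $h_t=x_t-\sqrt{\mu_t}$. Let $\nu_n=2\nu$ in case (a) and $\nu_n=4n^{2/r}\log n$ in case (b). We claim that, for each fixed interval $T$ and each $y>0$,
$$\mathbb P\Big(\Omega_n\cap\Big\{\sum_{t\in T}G_t(x_t)>\nu_ny\Big\}\Big)\le e^{-y}.\tag{5.7}$$

In case (a) we use the classical square-root likelihood argument; see van de Geer (1995). Taking $u=\nu^{-1}\log(x_t/\sqrt{\mu_t})$ in (H3) shows that $\exp\{(\Gamma_t(x_t)+h_t^2)/(2\nu)\}$ has conditional mean at most one. Markov's inequality for the product over $T$ gives (5.7).

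For case (b), the inequality $\log v\le v-1$ gives
$$\Gamma_t(x_t)\le2\xi_th_t-h_t^2.\tag{5.8}$$
Put $v_t=2\xi_th_t/\nu_n$. Since $e^{v-v^2/2}\le1+v+v^2/2$, the variable
$$\exp\big\{v_t-\tfrac12v_t^2-\tfrac12\mathbb E(v_t^2\mid\mathcal F_{t-1})\big\}$$
has conditional mean at most one, as in Bercu and Touati (2008). On $\Omega_n$, its exponent is at least $G_t(x_t)/\nu_n$ by (5.8). This proves (5.7).

Apply (5.7) with $y=C\log n$ to the following polynomially many cases:

- $T=[s,u]$ and $x_t=x_t(\theta')$, with $\theta'\in\mathcal N_s$;
- $T=\{t\}$ and $x_t=\max(\sqrt{\underline c},\sqrt{\mu_t}+kn^{-4})$, with integer $|k|\le4n^5$.

By the union bound, w.h.p. all these sums are at most $Cr_n$.

Now take any $\theta$ and any $T$ within a regime. If $H(T,\theta)>16n^2$, then (5.8) gives
$$\sum_TG_t(x_t(\theta))\le4\sum_T\xi_t^2-\tfrac14H(T,\theta)<0.$$
Otherwise $\theta$ fits on $T$. Treat the first $2m$ points of $T$ one at a time with the second family. Treat the remaining points, if any, with Lemma 5.2. Each $x_t(\theta)$ is thereby moved by at most $n^{-4}$. On the range concerned,
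$$|G_t'(x)|=\big|2(Y_t-x^2)/x+x-\sqrt{\mu_t}\big|\le Cn^2.$$
The total error is at most $C/n$, and the lemma follows. ∎

### 5.2 Proof of Corollary 3.2

Since $\max_tY_t\le n^2$ w.h.p., (H1) holds. Jensen's inequality and $\mu_t\ge\underline c$ give (H3)(b). For $t=t^*_{j-1}+\ell\in T_j^*$, Minkowski's inequality gives
$$\Big\|\sup_\theta|\lambda_t(\theta)-\lambda_{t,j}(\theta)|\Big\|_2\le C\sum_{k\ge\ell}\alpha_k.$$
Hence $\mathbb E\beta_n=o(\kappa_n)$, and Theorem 3.1 applies.

Let $T\subset T_j^*$ be deterministic intervals with $|T|\to\infty$. The same bound and the uniform ergodic theorem show that $H(T,\theta)/|T|$ converges in probability, uniformly in $\theta$, to
$$\mathcal H_j(\theta)=\mathbb E\Big(\sqrt{\lambda_{0,j}(\theta)}-\sqrt{\lambda_{0,j}(\theta_j^*)}\Big)^2.$$
This function is continuous and vanishes only at $\theta_j^*$.

Here and below, put $W_j(u)=[t_j^*-u+1,t_j^*+u]$. For small $\eta>0$,
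$$n^{-1}\mathcal E(W_j([\eta n]))\xrightarrow{\ \mathcal P\ }\eta\min_\Theta(\mathcal H_j+\mathcal H_{j+1})>0.$$
Part 2 of Theorem 3.1 gives the convergence of $\widehat K_n$ and $\widehat{\underline\tau}_n$. The middle half of $T_j^*$ then lies in $\widehat T_j$ w.h.p. By (3.3), $\mathcal H_j(\widehat\theta_j)\to0$ in probability, and so $\widehat\theta_j\to\theta_j^*$. ∎

### 5.3 Proof of Theorem 3.3

The next lemma replaces the ergodic theorem. For $t\in T_j^*$, put
$$D_t(\theta)=\|\psi-\psi_j^*\|^2+(\omega-\omega_j^*)^2/\mu_t^2.$$
These functions are uniformly bounded and uniformly Lipschitz on $\Theta$.

**Lemma 5.3.** *Assume (H2), (H3) and L. W.h.p., for all $\theta$ and all intervals $T$ contained in a regime,*
$$H(T,\theta)\ge c\sum_{t\in T}D_t(\theta)-C\log n.$$

Suppose that $T$ is a deterministic interval with $|T|\ge cn$, and that $T/n$ lies in a calm interval. Then $\sum_T\mu_t=O_P(n)$. Jensen's inequality gives $\sum_T\mu_t^{-2}\ge|T|^3/(\sum_T\mu_t)^2$, so
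$$\kappa_n^{-1}\sum_{t\in T}\mu_t^{-2}\xrightarrow{\ \mathcal P\ }\infty.\tag{5.9}$$

Fix a small $\eta>0$ and apply Lemma 5.3 to both halves of $W_j([\eta n])$. If $\psi_j^*\ne\psi_{j+1}^*$, the energy of this window is at least $cn$ w.h.p. Otherwise the intercept changes, and both halves satisfy (5.9). Any $\omega$ differs from one of the two intercepts by at least half the jump, so the energy again exceeds $2\kappa_n$ w.h.p.

As $\eta$ is arbitrary, Theorem 3.1 gives the convergence of $\widehat K_n$ and $\widehat{\underline\tau}_n$. It also gives $\widehat H\le\kappa_n$ w.h.p.

Now let $T$ consist of the dates for which $t/n$ lies in a fixed compact subinterval of $(\tau^*_{j-1},\tau_j^*)$. W.h.p. $T\subset\widehat T_j$, and then $\sum_TD_t(\widehat\theta_j)\le C\kappa_n$. This proves the convergence of $\widehat\psi_j$. When the subinterval is chosen inside a calm interval, (5.9) proves that of $\widehat\omega_j$. ∎

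**Proof of Lemma 5.3.** We use a conditional small-ball argument over blocks, in the spirit of Simchowitz *et al.* (2018). Let $k=p+q$, and suppose that $J_s=[s-2q,s+k]\subset T_j^*$. A star refers to $\theta_j^*$, and $\mathbb E'$ denotes expectation given $\mathcal F_{s-1}$. We first prove that, for every $\theta$,
$$\mathbb E'\min\{1,H(J_s,\theta)\}\ge cD_s(\theta).\tag{5.10}$$

**(1.) Removing the feedback.** Put $\delta_t=\lambda_t(\theta)-\lambda_t(\theta_j^*)$ and $\sigma=\|\psi-\psi_j^*\|$. For $t>s$, (2.1) gives
$$Z_t:=B_\theta(\mathsf S)B_*(\mathsf S)\delta_t=Q_0+\sum_{l=1}^kQ_lY_{t-l},$$
where $Q_0=\omega B_*(1)-\omega_j^*B_\theta(1)$ and
$$Q(z):=\sum_{l=1}^kQ_lz^l=(A_\theta-A_*)B_*-A_*(B_\theta-B_*).$$

The linear map $\psi-\psi_j^*\mapsto Q$ is injective. Indeed, if $Q=0$, then $B_*$ divides $B_\theta-B_*$ by coprimality. The first polynomial has degree $q$, while the second has degree at most $q$ and vanishes at zero. So $B_\theta=B_*$, and then $A_\theta=A_*$. By compactness of $\Theta_0$,
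$$\max_{l\ge1}|Q_l|\asymp\sigma,\qquad|\omega-\omega_j^*|\le C(|Q_0|+\sigma).$$

**(2.) Small-ball estimate.** The true coefficients are bounded away from zero. Hence (2.1) gives $Y_{s-l}\le C\mu_s$ for $1\le l\le k$ and $\mu_{s-l}\le C\mu_s$ for $1\le l\le2q$. Iterating (2.1) forward then gives
$$\mathbb E'\mu_t\le C\mu_s\qquad(t\in J_s).\tag{5.11}$$

For $s\le t\le s+k$ we have $\Phi_*(\mathsf S)Y_t=\omega_j^*+B_*(\mathsf S)\varepsilon_t$. Therefore, for $1\le i\le k$,
$$Z_{s+i}-\mathbb E'Z_{s+i}=\sum_{l=1}^i\gamma_l\varepsilon_{s+i-l},\qquad\text{where }\sum_{l\ge1}\gamma_lz^l=\frac{Q(z)B_*(z)}{\Phi_*(z)}$$
as formal series. The map $(Q_l)_{1\le l\le k}\mapsto(\gamma_l)_{1\le l\le k}$ is triangular, with unit diagonal and bounded entries. Thus $\max_{l\le k}|\gamma_l|\asymp\sigma$. Choose $i$ attaining this maximum and put $Z=Z_{s+i}$.

We have $\mathbb E(Z\mid\mathcal F_s)=\mathbb E'Z+\gamma_i\varepsilon_s$ and $|\mathbb E'Z|\le\mathbb E'|Z|$. With L and (5.11), this gives
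$$2\,\mathbb E'|Z|\ge|\gamma_i|\,\mathbb E'|\varepsilon_s|\ge c\sigma\sqrt{\mu_s},\qquad\mathbb E'Z^2\le(\mathbb E'Z)^2+C\sigma^2\mu_s\le C(\mathbb E'|Z|)^2.$$
Moreover, $|Q_0|\le|\mathbb E'Z|+C\sigma\mu_s\le C\sqrt{\mu_s}\,\mathbb E'|Z|$. It follows that $(\mathbb E'|Z|)^2\ge c\mu_sD_s(\theta)$.

By the Paley–Zygmund inequality, $Z^2\ge c\mu_sD_s(\theta)$ with conditional probability at least some $c_1>0$. By (5.11) and Markov's inequality, $\max_{J_s}\mu_t\le C\mu_s$ with conditional probability at least $1-c_1/2$. When both events occur, some $t\in J_s$ has $\delta_t^2\ge c\mu_tD_s(\theta)$.

For this $t$, put $h=|x_t(\theta)-\sqrt{\mu_t}|$, so that $|\delta_t|\le h(2\sqrt{\mu_t}+h)$. Either $h\ge1$ or $h^2\ge cD_s(\theta)$. This proves (5.10).

**(3.) Uniformity.** Fix an interval $[s_0,u]$ within a regime, and $\theta'\in\mathcal N_{s_0}$. For $J_s\subset[s_0,u]$, put $X_s=\min\{1,H(J_s,\theta')\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, (5.10) gives
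$$\mathbb E\big(e^{cD_s(\theta')-X_s}\mid\mathcal F_{s-1}\big)\le1.$$
Along each residue class of $s$ modulo $k+2q+1$, the blocks $J_s$ are disjoint and the product of these exponentials has mean at most one. Apply Markov's inequality and a union bound, and sum over the classes. W.h.p., for all $s_0,u$ and $\theta'$,
$$H([s_0,u],\theta')\ge c\sum_{t=s_0}^uD_t(\theta')-C\log n.$$

Now let $T$ and $\theta$ be arbitrary. If $H(T,\theta)>16n^2$, the claim is immediate because $D_t$ is bounded. Otherwise, discard the first $2m$ points of $T$ and replace $\theta$ by the point $\theta'$ of Lemma 5.2. Discarding points does not increase $H$, and all the other changes are bounded. ∎

### 5.4 Proof of Theorem 3.4

Put $M_t=\mathbb EY_t$, $\rho=\rho_j$ and $\lambda_t^\circ=\lambda_t(\theta_j^*)$. Solving (2.1) gives
$$\lambda_t(\theta)=\omega/B_\theta(1)+\sum_{l\ge1}c_l(\psi)Y_{t-l},\qquad c_l(\psi)\ge0.$$
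Since the break is not visible, $\psi_j^*=\psi^*_{j+1}$. Hence $\lambda_t(\theta_{j+1}^*)=\lambda_t^\circ+\varsigma$ for a constant $\varsigma$.

**(1.) A second moment bound.** In vector form, $Y=v+\mathbf CY+\varepsilon$, where $v_t\ge\underline c$ and $\mathbf C$ is deterministic, nonnegative and strictly lower triangular. Thus $Y=\Psi(v+\varepsilon)$ with $\Psi=\sum_{l\ge0}\mathbf C^l$.

The entry $\Psi_{tu}$ is a sum over increasing paths from $u$ to $t$. Keeping the paths through $s$ gives $\Psi_{tu}\ge\Psi_{ts}\Psi_{su}$, and so $M_t\ge\Psi_{ts}M_s$. Consequently,
$$\operatorname{Var}Y_t=\sum_s\Psi_{ts}^2M_s\le M_t\sum_s\Psi_{ts}\le M_t^2/\underline c.$$
Since $\mathbb E\mu_t^2\le\mathbb EY_t^2$, the Paley–Zygmund inequality gives $\mathbb P(\mu_t\ge M_t/2)\ge c$.

**(2.) The intensity is large before the break.** With the coefficients of $\psi_j^*$, define
$$\tilde a_i=\sum_{l\ge i}a_l\rho^{i-1-l},\qquad\tilde b_i=\sum_{l\ge i}b_l\rho^{i-1-l},\qquad U_t=\sum_{i=1}^p\tilde a_iY_{t-i}+\sum_{i=1}^q\tilde b_i\lambda^\circ_{t-i}.$$
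We have $\tilde a_1+\tilde b_1=1$, $\rho\tilde a_i=a_i+\tilde a_{i+1}$ and $\rho\tilde b_i=b_i+\tilde b_{i+1}$. These identities and the positivity of the coefficients give
$$U_{t+1}=\rho U_t+\omega_j^*+\tilde a_1(Y_t-\lambda_t^\circ),\qquad1+U_t\asymp\lambda_t^\circ.\tag{5.12}$$
Fix a small $\eta>0$, and put $\tau'=\tau_j^*-\eta$ and $s=[n\tau']$.

If $\rho\ge1$, then (5.12) gives $M_s\ge cn$. In this case put $u_n=n$.

If $\rho<1$, then (5.12) gives $M_t\le C(1+\rho^{t-s}M_s)$ for $s\le t\le t^*_{j+1}$. The interval $(\tau_j^*-\eta/2,\tau_j^*+\eta/2)$ is not calm. Hence $M_s\ge u_n:=\rho^{-\eta n/2}$ for infinitely many $n$, and we restrict attention to those $n$.

In both cases, step (1.) gives $\mathbb P(U_s\ge cu_n)\ge c$.

**(3.) It stays large.** Let $\tau''=\tau'+\eta'$ with $0<\eta'<\eta/4$. Put $k=[n\tau'']-s$ and $\bar\rho=\min(\rho,1)$. For $i\le k$, (5.12) gives
$$\rho^{-i}U_{s+i}\ge U_s+N_i,\qquad N_i=\tilde a_1\sum_{l=0}^{i-1}\rho^{-l-1}\varepsilon_{s+l}.$$
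It also gives $\mathbb E(U_{s+i}\mid\mathcal F_{s-1})\le\max(\rho,1)^i(U_s+Ci)$. Hence the martingale $(N_i)$ satisfies
$$\mathbb E(N_k^2\mid\mathcal F_{s-1})\le Ck\bar\rho^{-2k}(U_s+k).$$
On $\{U_s\ge cu_n\}$, this is at most $U_s^2/8$ if $\eta'$ is small and $n$ is large. By Kolmogorov's inequality, $\min_iN_i\ge-U_s/2$ with conditional probability at least $1/2$. Therefore the event
$$E=\{\lambda_t^\circ\ge cn\text{ for }s<t\le s+k\}$$
has probability at least $c$.

**(4.) The two locations cannot be separated.** Let $P'$ and $P''$ be the laws of the sample when the $j$th break fraction is $\tau'$ and $\tau''$. Up to time $s+k$, $P''$ is the original law, so $P''(E)\ge c$. The transition probabilities of $P'$ and $P''$ differ only on $[s+1,s+k]$. Under $P''$,
$$\log\frac{dP'}{dP''}=\sum_{t=s+1}^{s+k}\varepsilon_t\log\Big(1+\frac\varsigma{\mu_t}\Big)+\sum_{t=s+1}^{s+k}\Big\{\mu_t\log\Big(1+\frac\varsigma{\mu_t}\Big)-\varsigma\Big\}.$$
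On $E$, we may insert the predictable indicators of $\{\mu_t\ge cn\}$ in both sums. The first sum then has mean zero and bounded variance, and the second is bounded.

Chebyshev's inequality gives $P''(dP'/dP''\ge e^{-C})\ge c$, and so $\int\min(dP',dP'')\ge c$. Thus, for infinitely many $n$, the two error probabilities of any test between $P'$ and $P''$ sum to at least $c$. An estimator consistent under both laws would give a test with vanishing errors, by comparison with $(\tau'+\tau'')/2$. ∎

### 5.5 Proof of Theorem 3.5

**(1.)** Let $u_0=[\min_jn_j^*/4]$. By Lemma 5.3, w.h.p., for all $j$ and all $u\le u_0$,
$$\mathcal E(W_j(u))\ge cu\Delta^2-C\log n.$$
For $u=u_0$, this exceeds $2\kappa_n$ if the constant in the hypothesis is large. Theorem 3.1 then gives $\widehat K_n=K^*$, $\widehat t_j\in W_j(u_0)$ and $\widehat H\le C_0K^*r_n$.

For $u=|\widehat t_j-t_j^*|$, the window $W_j(u)$ lies in a single estimated segment. Its energy is therefore at most $\widehat H$, which gives the first bound. The second follows from Lemma 5.3 applied to $\widehat T_j\cap T_j^*$, an interval of length at least $n_j^*/2$.

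**(2.)** W.h.p. $\widehat K_n=K^*$, $\widehat H\le n$, and the other estimated breaks are at distance at least $cn$ from $t_j^*$. Suppose that $|\widehat t_j-t_j^*|>2m$. Then one estimated parameter $\theta$ fits on $[t_j^*-2m,t_j^*+2m+1]$.

Apply (5.5) at $t=t_j^*$ with the root $1/\rho_j$. The corresponding polynomial $\Pi$ is a positive multiple of $z\Phi_*(z)/(1-\rho_jz)$. The coefficient of $z^l$ in the latter is $\sum_{i\ge l}(a_i^*+b_i^*)\rho_j^{l-1-i}$, which is positive for $1\le l\le m$. So (5.2) gives
$$Y_t\le C\,\Pi(\mathsf S)Y_t+n^Cw_t.$$
If $Y_t$ exceeds a sufficiently large power of $n$, then $\Pi(\mathsf S)Y_t\ge cw_t^2$, and (5.5) yields $|\Phi_\theta(1/\rho_j)|\le1/n$.

The same argument applies at $t'=t_j^*+2m+1$, because $w_t\preceq w_{t'}$. It yields $|\Phi_\theta(1/\rho_{j+1})|\le1/n$. But
$$1-\Phi_\theta(z')\ge(z'/z)\big(1-\Phi_\theta(z)\big)\qquad(0<z<z'),$$
so the two bounds are incompatible for large $n$. ∎

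### 5.6 Proof of Proposition 4.1

Let $\ell=[\frac13\log n]$. Each of $[n/\ell]$ disjoint blocks of length $\ell$ consists of zeros with probability at least $n^{-2/3}$. Hence w.h.p. one of them does, and the sample mean $\bar Y$ lies between $1.9$ and $3$.

The best fit with one segment uses $\theta=\bar Y$. Using $\theta=1$ on the block of zeros lowers the unpenalized contrast by $2\ell(\bar Y-1)>2\kappa_n$, and it adds at most two segments. ∎

### 5.7 Proof of Proposition 4.2

Take $g=\omega$, $\omega_1^*=\omega_2^*=1$, $t^*=[3n/4]$, and
$$\Phi_{\theta_1^*}=(1-9z)(1+4z)(1+z),\qquad\Phi_{\theta_2^*}=(1-9z)(1+4z)^2.$$
The coefficient vectors are $(4,41,36)$ and $(1,56,144)$. Let $\Theta$ contain both parameters in its interior. Put $\mu_t=\lambda_t(\theta^*_t)$. Set $Y_t=\mu_t$ for $t\le t^*$ and $Y_t=\mu_t+3^t\zeta_t$ afterwards, where the $\zeta_t$ are independent fair signs.

Let $U_t=Y_t-9Y_{t-1}$, $V_t=U_t+4U_{t-1}$ and $\eta=(3/4)^{t^*}$. Up to time $t^*$, $V_t$ is $1$ for odd $t$ and $0$ for even $t$. Afterwards, $V_t=-4V_{t-1}+1+3^t\zeta_t$. Summing these recursions gives, uniformly in $t\ge t^*$ and in the signs,
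$$(-4)^{-t}V_t=O(\eta),\qquad(-4)^{-t}U_t=-\tfrac4{15}+O(n\eta),\qquad9^{-t}Y_t=y+o(1).$$
Here $y>0$ is the value of $z/\{(1-z^2)(1+4z)\}$ at $z=1/9$. So, for large $n$, the $Y_t$ are positive integers and the $\xi_t$ are bounded. Assumptions (H1) and (H3)(b) hold.

Put $\chi=-\frac{15}4(-4)^{-n}V_n$ and $X_t=V_{t-1}-\chi U_{t-1}$. Solve the recursion for $V$ backward from time $n$. Since $n(4/3)^n\eta^2\to0$, we obtain, uniformly in $t>t^*$,
$$3^{-t}X_t=\frac14\sum_{l=0}^{n-t}(-3/4)^l\zeta_{t+l}+o(1).$$

Now $X_t$ is a combination of $Y_{t-1},Y_{t-2},Y_{t-3}$ whose coefficients are bounded and do not depend on $t$. For small fixed $x>0$, there is thus a random $\theta\in\Theta$ with $\lambda_t(\theta)=\mu_t+xX_t$ on $T_2^*$. Taylor's formula gives
$$\frac1{n_2^*}\sum_{t\in T_2^*}\Gamma_t(x_t(\theta))=\frac x{n_2^*}\sum_{t\in T_2^*}\frac{3^t\zeta_tX_t}{\mu_t}+O(x^2)=\frac x{4y}+O(x^2)+o_P(1).$$
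In the last step, the terms with $l\ge1$ form a centered sum of variance $O(n)$.

For small $x$, this gain is at least a positive constant w.h.p. Compare the minimizer of (3.1) with the configuration that uses $\theta_1^*$ on $T_1^*$ and $\theta$ on $T_2^*$. By (5.8) and the Cauchy–Schwarz inequality,
$$cn-\kappa_n\le\sum_k\sum_{t\in\widehat T_k}\Gamma_t(x_t(\widehat\theta_k))\le C\sqrt{n\widehat H}.$$
Since $\kappa_n=o(n)$, it follows that $\widehat H\ge cn$. ∎
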